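# On action noise and the smoothness of the value function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian noise on every coordinate of the state makes a value function differentiable, but an agent can only randomize its actions. We determine when this is enough. For a smooth system driven by noise with an arbitrary density, every $C^s$ reward has a $C^s$ value function if and only if $\gamma\rho(s)<1$. Here $\gamma$ is the discount factor and $\rho(s)$ is the growth rate of the $s$-th moment of the *uncontrollable part* of the linearized dynamics. We also identify $\rho(s)$ as the essential spectral radius of the transition operator on $C^s$. In a generic environment of any dimension, a single noisy actuator gives $\rho=0$. In contrast, controllability from almost every state does not prevent nowhere differentiability.

## I. Introduction

A reinforcement learning agent usually explores by adding noise to its actions. Let $S$ be the set of states, $A$ the set of actions and $\Phi:S\times A\to S$ the environment. The agent draws independent samples $\xi_0,\xi_1,\dots$, plays $a_n=\pi(x_n,\xi_n)$ and moves to $x_{n+1}=\Phi(x_n,a_n)$. For a reward $r$ and a discount factor $\gamma\in(0,1)$, its value and state-action value are

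$$v_\pi(x)=\sum_{n=0}^\infty\gamma^n\,\mathbb E[r(x_n,a_n)\mid x_0=x],\qquad q_\pi(x,a)=r(x,a)+\gamma v_\pi(\Phi(x,a)).\tag{1}$$

Methods such as [7], [16] improve the policy by differentiating an approximation of $q_\pi$. Harder and Peitz [9] point out that the true function need not have a derivative: the deterministic logistic map has a nowhere differentiable value function [20]. They also show that adding Gaussian noise to every coordinate of the state restores differentiability. An agent with fewer actuators than state variables cannot do this. We therefore ask: *when does noise in the action alone make the value function differentiable?*

One might expect it to suffice that the noise spreads in all directions, at every step and from almost every initial state. It does not. Write $\mathbb T=\mathbb R/\mathbb Z$.

**Proposition 1.** *On $S=[0,1]\times\mathbb T$, let*
$$\Phi((y,z),(a,b))=(a^2y,\ 4z+a^2by),\qquad r(y,z)=\cos 2\pi z .$$
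*Draw $a$ and $b$ independently from $(-1,1)$, with densities $\frac12$ and $1-|b|$. From every state with $y>0$, the next state has a density and almost surely has $y>0$ again. Nevertheless, the value function is nowhere differentiable for $\gamma\in[\frac12,1)$.*

*Proof.* The Jacobian determinant in $(a,b)$ is $2a^3y^2$, which gives the first claim. We have $z_n=4^nz+\zeta_n$ with $\zeta_n=\sum_{j<n}4^{n-1-j}y_{j+1}b_j$. Given $a_0,a_1,\dots$, the variable $\zeta_n$ has a nonnegative characteristic function, because each $b_j$ does. Hence
$$v(y,z)=\sum_n\gamma^nc_n(y)\cos(2\pi4^nz),\qquad c_n(y)=\mathbb E[\cos2\pi\zeta_n].$$
The event $|a_0|\le2^{-n-1}$ has probability $2^{-n-1}$ and forces $|\zeta_n|\le\frac1{12}$. Its complement contributes nonnegatively, so $c_n(y)\ge2^{-n-2}$ and $4^n\gamma^nc_n(y)\ge\frac14$. But a lacunary series $\sum\alpha_n\cos(2\pi4^nz)$ that is differentiable at even one point satisfies $4^n\alpha_n\to0$ [12, Ch. V, §1]. ∎

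The obstruction is the circle $y=0$. It is almost surely never reached, but on it trajectories diverge in a direction that no action can correct. We measure such uncorrectable divergence by a rate $\rho(s)$ and prove, for every $s>0$,

$$\text{every }C^s\text{ reward has a }C^s\text{ value function}\iff\gamma\rho(s)<1.\tag{2}$$

For linear systems and $s=1$, this is a stabilizability condition. For a generic smooth environment, it holds for all $s$, all $\gamma$ and all exploring policies at once.

Earlier bounds use the full rate of divergence, measured by a Lipschitz constant or a Lyapunov exponent, see [9], [11], [18]. Smoothing by action noise is studied in [19], for one action with $q_\pi$ held fixed, and in [15], where Lipschitz continuity of $q_\pi$ is derived from regularity of the transition kernel. Our proof of sufficiency compensates a change of the initial state by a shift of the noise. This idea comes from Malliavin calculus and is central to the mixing results of Hairer and Mattingly [8] and of Kuksin, Nersesyan and Shirikyan [13], which are the closest works in method. We obtain the exact rate that such shifts achieve, with no assumption on controllability or on the regularity of the density, and prove that it cannot be beaten. The converse is the main step and rests on a Sard-type lemma. Exact essential spectral radii on $C^s$ are known for transfer operators of expanding maps [6], while quasi-compactness results for random maps can be found in [2], [5]. We are not aware of an earlier exact formula for degenerate noise.

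*Organization.* Section II defines $\rho(s)$, and Section III proves sufficiency in (2). Section IV gives examples and proves necessity. Section V treats generic environments. The Sard-type lemma and the spectral formula are in the appendix.

## II. Definitions

The state space $S$ is a product of $d$ factors, each equal to $[0,1]$ or $\mathbb T$, with the flat distance $|x-x'|$. "Smooth" means $C^\infty$ up to the boundary.

We always write $s=\ell+\alpha$ with $\ell\in\mathbb N_0$ and $\alpha\in(0,1]$, and put
$$\|u\|_0=\sup|u|,\qquad[u]_s=\sup_{x\ne x'}\frac{\|D^\ell u(x)-D^\ell u(x')\|}{|x-x'|^\alpha},\qquad\|u\|_s=\|u\|_0+[u]_s .$$
For non-integer $s$, $C^s$ is the corresponding Hölder space. For integer $s$, it consists of the $s$ times continuously differentiable functions, with the same norm. We also use $\|\cdot\|_s$ for operator norms on $C^s$. Recall that for every $\varepsilon>0$,
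$$\|u\|_\ell\le\varepsilon[u]_s+C_\varepsilon\|u\|_0.\tag{3}$$

As in [9], we absorb the policy into the dynamics and the reward.

**Setting 1.** Let $U\subseteq\mathbb R^m$ be open and let $F:S\times U\to S$ be smooth, with $\partial_x^jF$ bounded for each $j\ge1$. Fix $L\ge1$ with $\|\partial_xF\|\le L$. Let $\xi_0,\xi_1,\dots$ be i.i.d. with a Lebesgue density on $U$. Define $F_0(x)=x$ and $F_{n+1}(x)=F(F_n(x),\xi_n)$. For a continuous $r:S\to\mathbb R$ and $\gamma\in(0,1)$, put
$$Pu(x)=\mathbb E[u(F(x,\xi_0))],\qquad v=\sum_{n=0}^\infty\gamma^nP^nr .$$

By the chain rule, $P$ is bounded on every $C^s$.

**Example 1.** We recover (1) from $F(x,\xi)=\Phi(x,\pi(x,\xi))$ and the reward $\mathbb E[r(x,\pi(x,\xi_0))]$. The set $U$ may be disconnected and $F$ may ignore coordinates of $\xi$. Deterministic systems and mixtures of discrete and continuous noise are therefore included.

**Definition 1.** Regard $F_n$ as a function of $x$ and $\omega=(\xi_0,\dots,\xi_{n-1})$. Put $J_n=\partial_xF_n$ and $B_n=\partial_\omega F_n$, and let $\Pi_n$ be the orthogonal projection onto $(\operatorname{im}B_n)^\perp$. The *uncontrollable expansion* is
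$$N_n(x,\omega)=\|\Pi_nJ_n\|=\min_{H\in\mathbb R^{mn\times d}}\|J_n+B_nH\|.\tag{4}$$
Given $s>0$, define
$$M_n(x)=\mathbb E[N_n(x,\omega)^s],\qquad\bar M_n=\sup_xM_n(x),\qquad\rho(s)=\lim_{n\to\infty}\bar M_n^{1/n}.$$

Thus $N_n$ measures how much of an initial displacement survives the best first-order correction of the noise.

**Lemma 1.** *The limit $\rho(s)$ exists, and there is a state $x$ with $M_n(x)\ge\rho(s)^n$ for all $n\ge1$. For $0<s'<s$,*
$$L^{s'-s}\rho(s)\le\rho(s')\le\rho(s)^{s'/s}.\tag{5}$$

*Proof.* Let $J',B'$ be the matrices belonging to the $k$ steps after time $n$. Then $J_{n+k}=J'J_n$ and $B_{n+k}=[J'B_n,\ B']$. Every product $(J'+B'H')(J_n+B_nH)$ therefore has the form $J_{n+k}+B_{n+k}H''$. By (4) and independence,
$$M_{n+k}(x)\le M_n(x)\bar M_k .$$
Hence $\bar M_n$ is submultiplicative and the limit exists. The bound $N_n\le L^n$ and Jensen's inequality give (5).

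By (4), $N_n$ is upper semicontinuous, and by Fatou's lemma so is $M_n$. Suppose the claimed state does not exist. Then the open sets $\{M_n<\lambda^n\}$, with $n\ge1$ and $0<\lambda<\rho(s)$, cover $S$. By compactness, one $\lambda<\rho(s)$ and finitely many $n\le n_0$ suffice. For $k>n_0$ we obtain
$$\lambda^{-k}\bar M_k\le\max_{1\le n\le n_0}\lambda^{-(k-n)}\bar M_{k-n}.$$
So $\lambda^{-k}\bar M_k$ is bounded, which contradicts $\lambda<\rho(s)$. ∎

**Remark 1.** If the system is LE-continuous with constant $L'$ in the sense of [9], then $\mathbb E|J_ne|\le(L')^n$ for unit coordinate vectors $e$. Thus $\rho(1)\le L'$. Section V shows that typically $\rho(1)=0$, however large $L'$ is.

## III. Smoothness of the value function

To show that only the uncontrollable expansion matters, we split the noise density into finitely many pieces. On each piece, we translate the noise by a nearly optimal matrix $H$ from (4).

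**Theorem 1.** *Assume Setting 1 and let $s>0$. For every $n\ge1$ and $\varepsilon>0$ there is a $C$ such that*
$$\|P^nu\|_s\le(\bar M_n+\varepsilon)\|u\|_s+C\|u\|_0,\qquad u\in C^s.\tag{6}$$
*If $\gamma\rho(s)<1$, then $\sum_n\gamma^n\|P^n\|_s<\infty$. In particular, $r\in C^s$ implies $v\in C^s$.*

*Proof.* Fix $x_0\in S$ and let $f$ be the density of $\omega$ on $U^n$. Enumerate the rational $mn\times d$ matrices as $H_0=0,H_1,\dots$, and put
$$h_i(\omega)=\|(J_n+B_nH_i)(x_0,\omega)\|^s.$$
The functions $\min_{i\le I}h_i$ are bounded by $L^{ns}$ and decrease to $N_n(x_0,\cdot)^s$. For some $I$, there is hence a Borel partition $E_0,\dots,E_I$ of $U^n$ with $\sum_i\int_{E_i}h_if<\bar M_n+\varepsilon$.

For $i\ge1$, approximate $1_{E_i}f$ in $L^1((1+h_i)\,d\omega)$ by $f_i\in C_c^\infty(U^n)$, and set $f_0=f-\sum_{i\ge1}f_i$. Since $h_0$ is bounded, sufficiently good approximations satisfy
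$$\sum_{i=0}^I\int h_i|f_i|\,d\omega<\bar M_n+\varepsilon.\tag{7}$$

Let $K_0=U^n$. For $i\ge1$, let $K_i\subset U^n$ be a compact neighborhood of the support of $f_i$. For $x$ in a small ball $O\subseteq S$ around $x_0$, translating $\omega$ gives
$$P^nu(x)=\sum_{i=0}^I\int_{K_i}\varphi_i(x,\omega)\,u(g_i(x,\omega))\,d\omega,$$
where
$$\varphi_i=f_i(\omega+H_i(x-x_0)),\qquad g_i=F_n(x,\omega+H_i(x-x_0)).$$
The only rough piece, $\varphi_0=f_0$, does not depend on $x$.

The $\ell$-th $x$-derivative of the integrand is $\varphi_i\,(D^\ell u\circ g_i)(\partial_xg_i,\dots,\partial_xg_i)$ plus terms with lower derivatives of $u$. Its $\alpha$-Hölder constant on $O$ is therefore at most
$$\sup_O|\varphi_i|\ \sup_O\|\partial_xg_i\|^s\ [u]_s+C_i(\omega)\|u\|_\ell .$$
Here $C_i$ is bounded on $K_i$ for $i\ge1$, and $C_0$ is a multiple of $|f_0|$.

As $O$ shrinks to $x_0$, the coefficient of $[u]_s$ tends to $h_i|f_i|$. By dominated convergence and (7), we can choose $O$ so that the $\alpha$-Hölder constant of $D^\ell P^nu$ on $O$ is at most $(\bar M_n+\varepsilon)[u]_s+C\|u\|_\ell$.

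Cover $S$ by finitely many such balls. Pairs of points that lie in no common ball are uniformly separated, so their Hölder quotient is at most $C\|P^nu\|_\ell\le C'\|u\|_\ell$. Applying (3) and renaming $\varepsilon$ proves (6).

If $\gamma\rho(s)<1$, choose $n$ and $\varepsilon$ with $\kappa=\max\{1,\bar M_n+\varepsilon\}<\gamma^{-n}$. Iterating (6) and using $\|P\|_0=1$ gives $\|P^{nj}\|_s\le(1+Cj)\kappa^j$. This implies summability. ∎

## IV. Sharpness and examples

We first compute $\rho(s)$ in three cases. We then show that Theorem 1 is sharp for *every* system in Setting 1, including the critical case $\gamma\rho(s)=1$.

### A. Examples

**Example 2 (linear systems).** Let $S=\mathbb T^d$ and $F(x,\xi)=\mathsf Ax+\mathsf B\xi$ with an integer matrix $\mathsf A$. For $n\ge d$, the image of $B_n$ is the controllable subspace, and $N_n$ is the norm of $\mathsf A^n$ on the quotient. So $\rho(s)=\lambda^s$, where $\lambda$ is the largest modulus of an uncontrollable eigenvalue, or $0$ if there is none. In particular, $\gamma\rho(1)<1$ says that $(\gamma\mathsf A,\mathsf B)$ is stabilizable.

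**Example 3 (logistic map).** Take $\Phi(x,a)=4ax(1-x)$ from [9], with i.i.d. actions that have a density on $(0,1)$. Then $N_n=0$ for $0<x<1$, and $N_n=\prod_{j<n}4a_j$ at the endpoints. Hence $\rho(s)=\mathbb E[(4a)^s]$.

**Example 4 (clipping and squashing).** Let $\Phi(x,a)=4x+a$ on $\mathbb T$ and let $\xi$ be Gaussian. The action $\tanh\xi$ gives $\rho(s)=0$. If $\xi$ is instead clipped to $[-1,1]$, take $U=\mathbb R\setminus\{\pm1\}$. Then $N_n=4^n$ if all $n$ actions are clipped, and $N_n=0$ otherwise. Hence $\rho(s)=4^s\,\mathbb P(|\xi|>1)$.

### B. Sharpness

A large value of $N_n$ does not obviously make $v$ rough, since different noise sequences and different times can cancel. We exclude cancellation by using nonnegative rewards that trajectories from a state $x$ rarely see, while trajectories from a nearby state do. Functions rising transversally to a null set play a similar role in [1].

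Fix $x\in S$ and a unit vector $e$ with $x+te\in S$ for small $t>0$. Define the normalized Taylor remainder
$$R_tu=t^{-s}\Big(u(x+te)-\sum_{i=0}^\ell\frac{t^i}{i!}\partial_e^iu(x)\Big),$$
so that $|R_tu|\le[u]_s$.

**Lemma 2.** *Let $T=\sum_{n\ge0}c_nP^n$, where $c_n\ge0$ and $\sum_nc_n\|P^n\|_i<\infty$ for $i=0,\dots,\ell$. For every $n_0$, there are positive $t_j\to0$ and smooth $r_j$ with $\|r_j\|_s\le1$ and $\|r_j\|_\ell\to0$ such that*
$$\liminf_{j\to\infty}R_{t_j}Tr_j\ \ge\ c\sum_{n=1}^{n_0}c_n\,\mathbb E|\Pi_nJ_ne|^s.\tag{8}$$
*The matrices are evaluated at $x$, and $c>0$ depends only on $S$ and $s$.*

*Proof.* Embed $S$ in $\mathbb R^{2d}$ by placing each factor in a plane, as a segment or a round circle of length one. This embedding $\iota$ preserves the lengths of tangent vectors.

To treat all times together, let $\Omega=\bigcup_{n=1}^{n_0}(n-1,n)\times U^{n_0}$. On its $n$-th part, put $G=F_n(x,\cdot)$ and $V=J_ne$, and let $\nu$ be $c_n$ times the product of Lebesgue measure and the law of the noise. The function $h=\operatorname{dist}(V,\operatorname{im}DG)$ is bounded by $L^{n_0}$. The sum in (8) equals $\Sigma=\int h^s\,d\nu$, and we may assume $\Sigma>0$.

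One of the $d+1$ sets $\{\operatorname{rank}DG=k\}$ contributes at least $\Sigma/(d+1)$. Lemma 3 in the appendix provides a compact subset $E$ of it and a sequence $t_j\to0$ such that, for some $\eta>0$,
$$\int_{E\cap\{h\ge\eta\}}h^s\,d\nu\ge\frac{\Sigma}{2d+2},\qquad\liminf_j\frac{\operatorname{dist}(G+t_jV,\Gamma)}{t_j}\ge h\ \text{ on }E,\tag{9}$$
where $\Gamma=G(E)$.

*The rewards.* We use the regularized distance $\delta$ to $\Gamma$ [17, Ch. VI, Thm. 2]. It is smooth outside $\Gamma$ and satisfies
$$\operatorname{dist}(\cdot,\Gamma)\le\delta\le C_0\operatorname{dist}(\cdot,\Gamma),\qquad\|D^i\delta\|\le C_i\delta^{1-i},$$
with constants independent of $\Gamma$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $K>\max\{1/\eta,C_0L^{n_0}\}$, put
$$\psi(\tau)=\tau^s\chi(\tau/K)\,\chi(1/(K\tau)),\qquad r_j=t_j^s\,\psi(\delta/t_j),$$
with $\psi(0)=0$. Then $|\psi^{(i)}(\tau)|\le C_i'\tau^{s-i}$ uniformly in $K$. So $r_j$ is smooth, nonnegative and supported in $W_j=\{t_j/(2K)\le\delta\le2Kt_j\}$, where it satisfies
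$$\|D^ir_j\|\le C_i''\delta^{s-i}.\tag{10}$$

In particular, $\|r_j\|_i=O(t_j^{s-i})$ for $i\le\ell$. To bound the Hölder quotient of $D^\ell r_j$ at points $y,y'$, use (10) with $i=\ell+1$ if $|y-y'|\le\frac12\operatorname{dist}(y,\Gamma)$, and with $i=\ell$ otherwise. This gives $\|r_j\|_s\le C_*$ for large $j$, where $C_*$ depends only on $S$ and $s$.

*Starting from $x$.* Every point lies in only finitely many $W_j$. Hence $\mathbb P(F_n(x)\in W_j)\to0$ for each $n\ge0$. For $i\le\ell$, the chain rule and (10) yield
$$|\partial_e^iP^nr_j(x)|\le C_{n,K}\,t_j^{s-i}\,\mathbb P(F_n(x)\in W_j)=o(t_j^{s-i}).$$
The left side is also at most $C_K\|P^n\|_i\,t_j^{s-i}$. Dominated convergence in $n$ gives $\partial_e^iTr_j(x)=o(t_j^{s-i})$. The Taylor polynomial therefore contributes $o(1)$ to $R_{t_j}Tr_j$.

*Starting from $x+t_je$.* We have $F_n(x+t_je)=G+t_jV+O(t_j^2)$. On $E\cap\{h\ge\eta\}$, consider the numbers $\tau_j=\delta(F_n(x+t_je))/t_j$. By (9), their lower limit is at least $h$, and their upper limit is at most $C_0L^{n_0}$. Thus $\psi(\tau_j)=\tau_j^s$ eventually. Since $r_j\ge0$, we may discard all other contributions, and Fatou's lemma gives
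$$\liminf_jt_j^{-s}\,Tr_j(x+t_je)\ge\frac\Sigma{2d+2}.$$
Dividing $r_j$ by $C_*$ and dropping finitely many $j$ completes the proof. ∎

**Theorem 2.** *Assume Setting 1, and let $s>0$ satisfy $\gamma\rho(s)\ge1$. Then some reward $r\in C^s$ has $v\notin C^s$. If $s\le1$, there are a state $x$ and a direction $e$ such that*
$$\limsup_{t\downarrow0}\frac{|v(x+te)-v(x)|}{t^s}=\infty$$
*for a residual set of rewards in $C^s$. In particular, if $\gamma\rho(1)\ge1$, the value function of a generic $C^1$ reward is not differentiable at $x$.*

*Proof.* Write $T_\gamma=\sum_n\gamma^nP^n$. Suppose first that $\ell=0$ or $\gamma\rho(\ell)<1$. By (5) and Theorem 1, Lemma 2 applies to $T_\gamma$. At the state $x$ from Lemma 1, we have $\sum_n\gamma^nM_n(x)=\infty$. Hence some coordinate direction $e$, oriented into $S$, satisfies
$$\sum_n\gamma^n\,\mathbb E|\Pi_nJ_ne|^s=\infty.$$
By (8), the norms of the continuous functionals $R_tT_\gamma$ on $C^s$ are unbounded as $t\to0$. The Banach–Steinhaus theorem gives $\limsup_{t\downarrow0}|R_tv|=\infty$ for a residual set of $r$. This proves both claims in the present case, which includes $s\le1$.

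Otherwise, let $i\le\ell$ be the smallest positive integer with $\gamma\rho(i)\ge1$, and suppose that $T_\gamma$ maps $C^s$ into itself. Then $I-\gamma P$ is a bounded bijection of $C^s$. Invertibility is an open condition, so $T_{\gamma'}$ is bounded on $C^s$ for $\gamma'\in(\gamma,1)$ close to $\gamma$. If $i>1$, we also arrange $\gamma'\rho(i-1)<1$.

Since $\gamma'\rho(i)>1$, (5) gives an $s'\in(i-1,i)$ with $\gamma'\rho(s')\ge1$. For non-integer $s'<s$, the space $C^{s'}$ is the real interpolation space $(C^0,C^s)_{s'/s,\infty}$. (See [14, Ch. 1] for $\mathbb R^d$; the statement transfers to $S$ by extension.) So $T_{\gamma'}$ is bounded on $C^{s'}$. This contradicts the first case, applied to $(\gamma',s')$. ∎

Theorems 1 and 2 prove (2). The same estimates show that $\rho(s)$ is the essential spectral radius of $P$ on $C^s$, see Corollary 1 in the appendix.

### C. The role of the assumptions

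**Proposition 2.** *(a) Theorem 2 fails if $F$ is only assumed to be $C^k$ in $\xi$, for any finite $k\ge1$. (b) The reward in Theorem 2 cannot always be chosen smooth.*

*Proof.* (a) Construct a Cantor set $E\subset[0,1]$ of positive measure by removing middle intervals of length $4^{-j}$ at step $j$. If $\xi$ is uniform on $E$, it has a density, and its address digits $\epsilon_j\in\{0,1\}$ are independent and fair. Put $n=2k+1$ and $g(\xi)=\sum_{j\ge1}\epsilon_j2^{-nj}$.

Points whose addresses first differ at $j$ are at least $4^{-j}$ apart, so $|g(\xi)-g(\xi')|\le2|\xi-\xi'|^{k+1/2}$ on $E$. By Whitney's extension theorem [17, Ch. VI], $g$ extends to a $C^k$ function with $g'=0$ on $E$. For $F(x,\xi)=2x+g(\xi)$ on $\mathbb T$, we get $B_n=0$ almost surely, and likewise at all other times. So $\rho(s)=2^s$.

On the other hand, all binary digits of $\sum_{i<n}2^{n-1-i}g(\xi_i)$ are independent and fair. Thus $F_n(x)$ is uniform and $P^nr$ is constant. Hence $r\in C^s$ implies $v\in C^s$ for every $\gamma$.

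(b) In Example 2, take $\mathsf A=\left(\begin{smallmatrix}3&1\\1&2\end{smallmatrix}\right)$, with eigenvalues $\lambda_\pm=(5\pm\sqrt5)/2$. Let $\mathsf B$ be a unit eigenvector for $\lambda_+$ and let $\xi$ be standard Gaussian. Then $\rho(s)=\lambda_-^s>1$.

The slope of $\mathsf B$ is a quadratic irrational, so $|\langle k,\mathsf B\rangle|\ge c/|k|$ for $k\in\mathbb Z^2\setminus\{0\}$. For $u_k(x)=e^{2\pi\mathrm i\langle k,x\rangle}$,
$$P^nu_k=\exp\Big(-2\pi^2\langle k,\mathsf B\rangle^2\sum_{j<n}\lambda_+^{2j}\Big)u_{\mathsf A^nk}.$$
For all $n\ge1$ and integers $i\ge0$, this gives
$$\|P^nu_k\|_i\le C_i(\lambda_+^n|k|)^i\exp(-c'\lambda_+^{2n}/|k|^2)\le C_i'|k|^{2i}.$$
The Fourier coefficients of a smooth reward decay faster than any power, so its value function is smooth for every $\gamma$. ∎

## V. Exploration generically implies differentiability

We return to (1), with $A=[-1,1]^m$ and a smooth environment $\Phi$. Call a policy $\pi:S\times U\to A$ *exploring* if it is smooth, its $x$-derivatives of each order are bounded, and $\partial_\xi\pi$ is invertible everywhere. The noise has a density, as before. An example is the squashed Gaussian policy $\tanh(\mu(x)+\sigma(x)\xi)$ of [7], with smooth $\mu$ and $\sigma>0$.

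Let $\Phi_n(x,\mathbf a)$ be the state reached from $x$ by the actions $\mathbf a\in A^n$, so that $F_n(x,\omega)=\Phi_n(x,\mathbf a(x,\omega))$. For an exploring policy, $\partial_\omega\mathbf a$ is block triangular and invertible. The chain rule gives
$$\operatorname{im}B_n=\operatorname{im}\partial_{\mathbf a}\Phi_n,\qquad\Pi_nJ_n=\Pi_n\,\partial_x\Phi_n.\tag{11}$$
No derivative of the policy appears on the right. However steep the policy is, it affects $\rho(s)$ only through the law of the actions.

Call $\Phi$ *regular* if for every $x$ there is an $n$ such that $\partial_{\mathbf a}\Phi_n(x,\mathbf a)$ has rank $d$ for almost every $\mathbf a\in A^n$. Part (b) below is the usual Sard argument, see [4]. A related genericity theorem for semilinear systems is proved in [3].

**Theorem 3.** *Let $d,m\ge1$ be arbitrary.*

*(a) If $\Phi$ is regular, then $\rho\equiv0$ for every exploring policy. For every $\gamma\in(0,1)$ and $s>0$, each reward in $C^s(S\times A)$ then has $v_\pi,q_\pi\in C^s$.*

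*(b) A real-analytic $\Phi$ is regular if the set reachable from each state has nonempty interior.*

*(c) The regular environments contain a dense $G_\delta$ subset of $C^\infty(S\times A,S)$.*

*Proof.* (a) The map $\omega\mapsto\mathbf a$ is a local diffeomorphism, so $\mathbf a$ has a density. By (11), every $x$ has an $n$ with $M_n(x)=0$. Lemma 1 gives $\rho(s)=0$. Now apply Theorem 1 and (1).

(b) If the rank were below $d$ for all $n$ and $\mathbf a$, the set reachable from $x$ would be null by Sard's theorem. So some $d\times d$ minor is not identically zero. Being analytic, it is nonzero almost everywhere.

(c) Let $\beta(\Phi,x)$ be the measure of the set of $\mathbf a\in A^d$ at which $\partial_{\mathbf a}\Phi_d(x,\mathbf a)$ has rank below $d$. This function is upper semicontinuous and $S$ is compact. Hence each set $\{\Phi:\max_x\beta(\Phi,x)<1/j\}$ is open. Their intersection consists of regular environments. As in (b), it contains every analytic $\Phi$ that has, from each $x$, one action sequence of length $d$ with full rank. We show that such environments are dense.

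By polynomial and trigonometric approximation, we may start from an analytic $\Phi$ with values in the interior of $S$. Choose actions $a_{ij}$, for $0\le i\le d$ and $1\le j\le d$, with distinct first coordinates. Let $p_{ij}$ and $\tilde p_{ij}$ be polynomials in that coordinate whose value and derivative are $(1,0)$ and $(0,1)$ at $a_{ij}$, respectively, and $(0,0)$ at all other chosen actions. With the embedding $\iota$ from Lemma 2, put
$$\Phi^\theta(x,a)=\Phi(x,a)+\sum_{i,j}\Big(p_{ij}(a)\big(\Lambda_{ij}\iota(x)+b_{ij}\big)+\tilde p_{ij}(a)\tilde b_{ij}\Big).$$
Here $\Lambda_{ij}\in\mathbb R^{d\times2d}$ and $b_{ij},\tilde b_{ij}\in\mathbb R^d$. Each block $\theta_i=(\Lambda_{ij},b_{ij},\tilde b_{ij})_j$ ranges over a small open ball around $0$.

Differentiate $\Phi_d^\theta(x,\cdot)$ at $(a_{i1},\dots,a_{id})$ with respect to the first coordinate of each action. The determinant is an analytic function of $x$ and $\theta_i$ alone:
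$$\Delta_i(x,\theta_i)=\det[X_d\cdots X_2y_1,\ \dots,\ X_dy_{d-1},\ y_d],$$
where $X_j$ and $y_j$ are the state and action derivatives in step $j$. The right side is a nonzero polynomial in $(X_j,y_j)_j$.

For fixed $x$, we can choose $b_{ij}$ to cancel $\Lambda_{ij}\iota$ at the state from which step $j$ starts in the unperturbed trajectory. The trajectory then stays the same, while $(X_j,y_j)_j$ ranges over an open set. So $\Delta_i(x,\cdot)$ is not identically zero.

At every zero of $\Delta_i$, some $\theta_i$-derivative of $\Delta_i$, possibly of order zero, therefore vanishes and has a nonzero $\theta_i$-gradient. The blocks $\theta_i$ are disjoint, so the common zeros of $\Delta_0,\dots,\Delta_d$ lie in countably many submanifolds of codimension $d+1$ in $(x,\theta)$-space. Since $\dim S=d$, their projection to $\theta$-space is null. For almost every $\theta$, each $x$ thus has an $i$ with $\Delta_i(x,\theta_i)\ne0$. ∎

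Proposition 1 shows that the condition in (b) is needed at each state. Almost every state is not enough.

## VI. Conclusion

Action noise removes exactly the roughness that comes from controllable directions. What remains is measured by $\rho(s)$, and $\gamma\rho(s)<1$ is necessary and sufficient for value functions to inherit $C^s$ regularity from rewards. The condition holds in generic smooth environments, even with one actuator. It can fail because of an unstable uncontrollable mode, because actions are clipped, or because of a null set of states that is never visited. Our results concern fixed policies, discrete time and compact state spaces. By Proposition 2(b), a criterion for $C^\infty$ rewards alone must be different, and we leave it open.

## Appendix

The next lemma says that, along a suitable sequence of scales, the image of most of the rank-$k$ set of a smooth map looks like a subset of a single $k$-plane.

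**Lemma 3.** *Let $G$ be a smooth map from an open subset $\Omega$ of a Euclidean space to a Euclidean space. Let $\nu$ be a finite absolutely continuous measure on $\Omega$, let $Z=\{\operatorname{rank}DG=k\}$, and let $\varepsilon>0$. There are a compact $E\subseteq Z$ with $\nu(Z\setminus E)<\varepsilon$ and positive $t_j\to0$ such that, for every $\omega\in E$ and every vector $y$,*
$$\liminf_{j\to\infty}\frac{\operatorname{dist}(G(\omega)+t_jy,\ G(E))}{t_j}\ge\operatorname{dist}(y,\operatorname{im}DG(\omega)).$$

*Proof.* We write $|\cdot|$ for Lebesgue measure, which is counting measure in dimension zero.

*Step 1: coordinates.* For fixed $\omega\in Z$, almost every linear map $Q$ to $\mathbb R^k$ is injective on $\operatorname{im}DG(\omega)$. By Fubini's theorem, one $Q$ works for almost every $\omega\in Z$. Near such a point $QG$ is a submersion, so there are coordinates $(z,w)$ with $QG(z,w)=z$. At each point of $Z$ in the chart, $Q$ is injective on $\operatorname{im}DG$ and $Q\,\partial_wG=0$. Hence $\partial_wG=0$ there.

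Finitely many such charts cover $Z$ up to $\nu$-measure $\varepsilon/2$. We take them to be products of balls, with coordinates that extend smoothly to a neighborhood of their closures. Let $X$ be their disjoint union, with the chart index regarded as part of $w$, and let $Y\subseteq X$ correspond to $Z$. By absolute continuity, it suffices to find a suitable compact $E\subseteq Y$ with $|Y\setminus E|<2\eta$ for arbitrary $\eta>0$.

*Step 2: a gap within each fiber.* Put
$$\mu(z,w,t)=\big|\{w':(z,w')\in X,\ |G(z,w')-G(z,w)|\le t\}\big|.$$
This function is bounded and nondecreasing in $t$. The gradient of a smooth function vanishes almost everywhere on its zero set. Applying this repeatedly to $\partial_wG$, we see that *all* $w$-derivatives of $G$ vanish at almost every point of $Y$. At such a point, Taylor's theorem gives $|G(z,w')-G(z,w)|=O(|w'-w|^p)$ for every $p$. Consequently,
$$\log\mu(z,w,t)=o(\log(1/t))\qquad(t\to0).\tag{12}$$

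Fix $j\ge1$. Call a point *bad at scale $t$* if
$$\mu(z,w,2jt)\ge2\mu(z,w,t/(2j)).$$
Consider the scales $t=(2j)^{-2i}$ for $i=1,\dots,I$. The intervals $[t/(2j),2jt]$ are adjacent, and $\mu$ at least doubles across each bad one. By (12), almost every point of $Y$ is bad at only $o(I)$ of these scales. By dominated convergence, the average measure of the bad sets tends to zero. So there is a scale $t_j\le(2j)^{-2}$ at which the bad points of $Y$ have measure less than $2^{-j}\eta$.

Remove these bad points for all $j$ and call the remainder $Y'$. Then $|Y\setminus Y'|<\eta$, and
$$(z,w),(z,w')\in Y'\ \Longrightarrow\ |G(z,w)-G(z,w')|\notin(t_j/j,\ jt_j].\tag{13}$$
Indeed, if the distance were in this interval, the balls of radius $t_j/(2j)$ around the two images would be disjoint. Both would lie in the ball of radius $2jt_j$ around either image. The point with the smaller value of $\mu(\cdot,t_j/(2j))$ would then be bad.

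*Step 3: comparing fibers.* By Lebesgue's density theorem in $z$ and Egorov's theorem, there is a compact $E\subseteq Y'$ with $|Y'\setminus E|<\eta$ and
$$\sup_{(z,w)\in E}\big|\{z':|z'-z|\le t,\ (z',w)\notin Y'\}\big|=o(t^k).\tag{14}$$

Fix $\omega=(z,w)\in E$. Choose $(z_j,w_j)\in E$ whose image is closest to $G(\omega)+t_jy$. This image is within $2t_j|y|$ of $G(\omega)$, and applying $Q$ gives $z_j-z=O(t_j)$. By (14), there are $z_j'=z_j+o(t_j)$ such that both $(z_j',w)$ and $(z_j',w_j)$ lie in $Y'$. (For $k=0$ there is no $z$, and this is automatic.)

The images of these two points are $O(t_j)$ apart. By (13), they are at most $t_j/j$ apart for large $j$. Therefore
$$G(z_j,w_j)=G(z_j',w)+o(t_j)=G(\omega)+\partial_zG(\omega)(z_j'-z)+o(t_j).$$
The closest point is thus within $o(t_j)$ of $G(\omega)+\operatorname{im}DG(\omega)$, which proves the claim. ∎

**Corollary 1.** *In Setting 1 and for every $s>0$, the essential spectral radius of $P$ on $C^s$ is $\rho(s)$, and its spectral radius is $\max\{1,\rho(s)\}$.*

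*Proof.* The embedding $C^s\subset C^0$ is compact. In this situation, Hennion's theorem [10] states that inequalities $\|P^nu\|_s\le\kappa_n\|u\|_s+C_n\|u\|_0$ bound the essential spectral radius by $\liminf\kappa_n^{1/n}$. Taking $\varepsilon=n^{-n}$ in (6) gives the upper bound $\rho(s)$.

Conversely, apply Lemma 2 to $T=P^n$, at a state maximizing $M_n$ and in a suitable coordinate direction. We obtain $r_j$ in the unit ball of $C^s$ such that $P^nr_j\to0$ in $C^\ell$ and $\liminf_j[P^nr_j]_s\ge c\bar M_n$, with $c>0$ independent of $n$.

Let $\mathcal K$ be a compact operator on $C^s$. Along a subsequence, $\mathcal Kr_j\to g$, so $\limsup_j[P^nr_j-g]_s\le\|P^n-\mathcal K\|_s$. The seminorm is lower semicontinuous under $C^\ell$ convergence, so also $[g]_s\le\|P^n-\mathcal K\|_s$. Hence
$$\|P^n-\mathcal K\|_s\ge\tfrac c2\,\bar M_n .$$
Taking the infimum over $\mathcal K$ and then $n$-th roots gives the lower bound.

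Finally, $P1=1$, so the spectral radius is at least $\max\{1,\rho(s)\}$. Theorem 1 gives the reverse inequality. ∎
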